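# The Largest Detection Power of an Entanglement Witness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entanglement witness is the simplest entanglement criterion, and its detection power is the probability that it detects a random state. For states induced by a $k$-dimensional environment, we show that no bipartite witness, in any dimension, has detection power above the Gaussian tail $\Phi(-\sqrt k)$. This bound is sharp for every $k$. When the smaller subsystem has dimension $n$, no witness beats the SWAP operator by more than a factor $n^2/(n^2-1)$. The proof rests on a determinant inequality: among all witnesses of unit trace, including indecomposable ones, $\det(\mathbb I+W)$ is minimized exactly by SWAP. This inequality also gives the sharp determinant threshold for separability in every bipartite dimension, and the exact rate at which the probability of entanglement decays as the environment grows.

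**Introduction.** A witness certifies entanglement from the sign of one expectation value. If the target state is known, the witness can be tailored to it. Otherwise it must be fixed in advance, and a natural measure of its quality is how often it detects a random state.

The SWAP operator is a standard example. Liu and Wei [1] used it to separate entanglement criteria from detection protocols. They computed its detection power on random pure states and observed numerically that it approaches a constant. Earlier, Žnidarič, Prosen, Benenti and Casati [2] studied the witnesses $|\phi\rangle\langle\phi|^{T_A}$ with $\phi$ of large Schmidt rank. They found the limiting values $\Phi(-1)\approx0.159$ for pure states and $\Phi(-\sqrt k)$ for mixtures of $k$ random states, where $\Phi$ is the standard normal distribution function; see also [3]. These calculations concern particular decomposable witnesses.

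For arbitrary witnesses, Liu, Liu, Chen and Ma [4] proved an upper bound that decays exponentially in $k$ at rate $3-2\sqrt2\approx0.17$. They also gave a geometric heuristic suggesting the rate $1/2$. The obstacle to a sharp bound is that detection power depends on the whole spectrum of the witness, and the spectra of indecomposable witnesses are poorly understood [5]. The dual problem, whether every absolutely PPT state is absolutely separable, is solved when one party is a qubit [6] and is open in general [7].

Is the constant observed in [1] a feature of SWAP, or a ceiling for all witnesses? Can an indecomposable witness do better on mixed states? How much does one witness lose against a criterion that knows the whole state?

In this work, we find the exact ceiling for every $k$ and show that SWAP nearly attains the optimum in each fixed dimension. We then show that, in fixed dimension, its detection power has the same exponential rate in $k$ as the probability that the state is entangled at all.

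**Witnesses and Detection Power.** Let $A$ and $B$ have dimensions $n$ and $m$, with $2\le n\le m$ and $d=nm$. A *witness* is a nonzero Hermitian operator $W$ with nonnegative expectation on all product states. Its trace is positive, and we normalize $\operatorname{Tr}W=1$.

**Definition 1.** Let $\pi_{d,k}$ be the law of the marginal on $AB$ of a Haar-random pure state in $\mathbb C^d\otimes\mathbb C^k$ [8]. The detection power of $W$ is
$$p_k(W)=\Pr_{\rho\sim\pi_{d,k}}[\operatorname{Tr}(W\rho)<0].$$

The ensemble $\pi^*_{d,k}$ of [1] is an equal mixture of $\pi_{d,k}$ and product states, so it halves every detection power.

Let $S$ swap $A$ with an $n$-dimensional subspace of $B$ and vanish on the orthogonal complement. The normalized witness is $S/n$, and we write $p_k(S)$ for its detection power. The previous general bound is the following.

**Fact 1** ([9], [4]). Every witness satisfies $\operatorname{Tr}W^2\le1$, and consequently $p_k(W)<2e^{-(3-2\sqrt2)k}$.

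**Optimal Detection Power.** Our results involve the constant
$$R_n=\log\det(\mathbb I+S/n)=\binom{n+1}2\log\Big(1+\frac1n\Big)+\binom n2\log\Big(1-\frac1n\Big)=\sum_{r\ge1}\frac{n^{2-2r}}{2r(2r-1)}.$$
It decreases from $R_2=\log(27/16)$ to $1/2$.

**Theorem 1.** For every witness $W$ and every $k\ge1$,
$$p_k(W)\;\le\;e^{-(k-1)(R_n-1/2)}\,\Phi(-\sqrt k)\;\le\;\frac{n^2}{n^2-1}\,p_k(S).$$
In particular, the supremum of $p_k(W)$ over all dimensions and all witnesses equals $\Phi(-\sqrt k)$.

Thus the limit conjectured to exist in [1] is $\frac12\Phi(-1)\approx0.0793$, and no witness exceeds it on $\pi^*_{d,1}$.

The proof is in Appendices B–D, and we describe its two steps here. The purity bound in Fact 1 cannot suffice. It allows one eigenvalue close to $-1$ together with many tiny positive ones. Such a spectrum would give detection power close to $5e^{-4}>\Phi(-\sqrt2)$ at $k=2$, and an exponential rate close to $1-\log2$. The first step is therefore a new spectral constraint.

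**Theorem 2.** Let $q_1,\dots,q_n$ be the eigenvalues of $\operatorname{Tr}_BW$. Then
$$\det(\mathbb I+W)\;\ge\;\prod_i(1+q_i)\prod_{i<j}(1-q_iq_j)\;\ge\;e^{R_n}.$$
Moreover, $\det(\mathbb I+W)=e^{R_n}$ if and only if $W$ equals $S/n$ up to local unitaries.

The middle expression is $\det(\mathbb I+|\phi\rangle\langle\phi|^{T_A})$ for a state $\phi$ with Schmidt probabilities $q_i$. Every witness is therefore compared with a decomposable one. We prove this by taking Schur complements along the eigenvectors of the marginal, in increasing order of eigenvalue.

The second step converts Theorem 2 into a probability. The sign of $\operatorname{Tr}(W\rho)$ is the sign of a weighted sum $X$ of independent gamma variables, and we now know that
$$\mathbb EX=k,\qquad\operatorname{Var}X\le k,\qquad\mathbb Ee^{-X}\le e^{-k/2}.$$
A Gaussian with mean and variance $k$ meets all three conditions with equality. We show that no such sum is negative with larger probability than this Gaussian. Reducing an extremal tail problem to a single gamma law is in the spirit of Székely and Bakirov [10]. Our reduction uses a factorization from Kwaśnicki's work on bell-shaped functions [11], which builds on an idea of Simon.

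**Separability and Large Environments.** Theorem 2 has a dual form, a determinant counterpart of the Gurvits–Barnum purity ball [9]. Put $\rho_*=(\mathbb I+S/n)^{-1}/d$. For $m=n$, this is the Werner state on the boundary of the separable set.

**Corollary 1.** Every state with $\det(d\rho)\ge e^{-R_n}$ is separable. The threshold is sharp, since $\rho_*$ attains it and is a limit of entangled states. In particular, $\det(d\rho)\ge e^{-1/2}$ implies separability in all dimensions.

The purity ball does not imply this. For large $d$, let $d\rho$ have one eigenvalue $2.3$ and all others equal. This state satisfies the corollary and lies outside the ball. For $n=2$, separability from the spectrum is completely characterized in [6]. Other recent spectral criteria appear in [12].

The density of $\pi_{d,k}$ is a power of the determinant when $k\ge d$, which leads to our last theorem.

**Theorem 3.** Fix $n$ and $m$. Then
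$$\lim_{k\to\infty}\frac1k\log\Pr_{\rho\sim\pi_{d,k}}[\rho\text{ is entangled}]=\lim_{k\to\infty}\frac1k\log p_k(S)=-R_n .$$
Conditioned on being entangled, $\rho$ converges in probability to the local-unitary orbit of $\rho_*$. Every witness outside the local-unitary orbit of $S/n$ has exponentially smaller detection power than $S$.

For two qubits, the rate $(16/27)^k$ agrees with the formula proposed by Slater and Dunkl [13]. The threshold results of Aubrun, Szarek and Ye [14] address the complementary regime of growing dimension.

**Discussion.** We draw three conclusions. First, the example in [1] is asymptotically the best possible witness for its task. Second, indecomposable witnesses detect states that no decomposable witness can, but they do not raise the ceiling on detection power. Third, in fixed dimension, full tomography does not improve on the exponential rate achieved by SWAP alone.

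A criterion based on one observable may also use both ends of its range. Appendix E shows that this adds at most $e^{-k(\sqrt{m/20}-1/4)}$ to the ceiling.

Our results concern criteria, with exact expectation values, and leave the sample complexity bounds of [1] unchanged. We have not proved that SWAP is the exact maximizer of $p_k$ at finite $n$ and $k$. Whether the factor $n^2/(n^2-1)$ in the comparison with SWAP can be replaced by $1$ remains open.

## Appendix A: Notations and Auxiliary Lemmas

We write $\Gamma_p$ for a gamma variable of shape $p$ and scale one, and $E,E'$ for standard exponential variables. Distinct random variables in one expression are independent. A function *has the pattern* $(+,-,+)$ if it takes these strict signs at three increasing points. Other patterns are defined in the same way.

We use the following published results.

1. *Russo–Dye* [15]. A positive unital map between matrix algebras is a contraction in operator norm.
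2. *Rotfel'd* [15]. If $h:[0,\infty)\to[0,\infty)$ is concave with $h(0)=0$, then $\operatorname{Tr}h(Y_1+Y_2)\le\operatorname{Tr}h(Y_1)+\operatorname{Tr}h(Y_2)$ for $Y_1,Y_2\ge0$.
3. *Davies* [16]. A linear map taking all pure states to pure states has the form $X\mapsto VXV^\dagger$ or $X\mapsto VX^TV^\dagger$ with $V$ an isometry, or $X\mapsto\operatorname{Tr}(X)|v\rangle\langle v|$.
4. *Steutel* [17]; see also [11, Proposition 5.1]. If a measurable $\xi:(0,\infty)\to[0,1]$ vanishes near zero, there is a random variable $M\ge0$ such that, for $t\ge0$,
$$\exp\int_0^\infty\Big(\frac1{s+t}-\frac1s\Big)\xi(s)\,ds=\mathbb Ee^{-tME}.$$
5. *Descartes' rule* [18]. Let $w$ be continuous. If the absolutely convergent transform $s\mapsto\mathbb Ew(sE)$ has an alternating pattern on an interval of positive $s$, then $w$ has the same pattern on $(0,\infty)$.
6. *Gamma tails* [19, Theorem 4]. For $y\ge1$, $\Pr[\Gamma_p>py]\le\Phi\big(-\sqrt{2p(y-1-\log y)}\big)$.

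The next lemma collects standard properties of positive maps.

**Lemma 1.** Write $W=\sum_{ij}|i\rangle\langle j|\otimes W_{ij}$ in an eigenbasis of $W_A=\operatorname{Tr}_BW$, with eigenvalues $q_i$. Then
$$W+W_A\otimes\mathbb I\ge0,\qquad\|W_{ij}\|_1\le\sqrt{q_iq_j}.$$

*Proof.* Given $|x\rangle=\sum_i|i\rangle|x_i\rangle$, let $|b\rangle$ be a standard complex Gaussian vector and put $|a\rangle=\sum_i\langle b|x_i\rangle|i\rangle$. Wick's formula gives
$$\mathbb E\,|a\rangle\langle a|\otimes|b\rangle\langle b|=|x\rangle\langle x|+\operatorname{Tr}_B|x\rangle\langle x|\otimes\mathbb I.$$
Taking the trace against $W$ proves the first claim.

For the second, assume $W_A>0$ by continuity. The map $Y\mapsto W_A^{-1/2}\operatorname{Tr}_B[W(\mathbb I\otimes Y)]W_A^{-1/2}$ is positive and unital. By Russo–Dye, $|\operatorname{Tr}(W_{ij}Y)|\le\sqrt{q_iq_j}\,\|Y\|$ for every $Y$. ∎

Summing squares over the blocks recovers $\operatorname{Tr}W^2\le1$. Since $\operatorname{Tr}W=1$, the spectrum of $W$ lies in $(-1,1]$.

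## Appendix B: Determinant of an Entanglement Witness

For $0<q<1$, define
$$g(y)=\log\frac{1+y}{1+(1-q)y},\qquad y_*=\frac q{1-q}.$$
The derivative $g'(y)=q/[(1+y)(1+(1-q)y)]$ is decreasing, so $g$ is concave. Let $h$ equal $g$ on $[0,y_*]$ and follow the tangent line at $y_*$ afterwards. Then $h$ is concave and $h\ge g$.

For $0\le y\le1$, we have $g(y)\le qy/(1+(1-q)y)\le2yg'(y)$. Hence $g(y)/\sqrt y$ increases there, and
$$g(\sigma^2y)\le\sigma g(y)\qquad(0\le\sigma,y\le1).\tag{B1}$$

*Proof of Theorem 2.* For the first inequality, assume by continuity that $0<q_1\le\dots\le q_n$. Fix $i$ and set
$$q=q_i,\qquad\omega=W_{ii}/q,\qquad K=q(\mathbb I+\omega),\qquad T=(W_{i1},\dots,W_{i,i-1}).$$
Here $\omega$ is a density matrix. Let $W'$ and $Q'$ be the compressions of $W$ and $W_A\otimes\mathbb I$ to the indices $j<i$. Then $\det(\mathbb I+W)=\prod_i\det\Sigma_i$, where
$$\Sigma_i=\mathbb I+W_{ii}-T(\mathbb I+W')^{-1}T^\dagger .$$

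Taking a Schur complement in the first inequality of Lemma 1 gives $W'+Q'\ge T^\dagger K^{-1}T$. Put $C=T(\mathbb I-Q')^{-1}T^\dagger$. By the Woodbury identity,
$$T(\mathbb I+W')^{-1}T^\dagger\le T(\mathbb I-Q'+T^\dagger K^{-1}T)^{-1}T^\dagger=K-K(K+C)^{-1}K.$$
Thus $\Sigma_i\ge(1-q)\mathbb I+K(K+C)^{-1}K$. With $Y=C/q$, this yields
$$\det\Sigma_i\ge\frac{\det[(\mathbb I+\omega)(\mathbb I+q\omega)+(1-q)Y]}{\det[\mathbb I+\omega+Y]}\ge(1+q)e^{-\operatorname{Tr}h(Y)},$$
where the last step is Lemma 2 below.

We have
$$Y=\sum_{j<i}\frac{W_{ij}W_{ij}^\dagger}{q(1-q_j)}.$$
By Lemma 1, the $j$th term has eigenvalues $\sigma_r^2y_j$, where $y_j=q_j/(1-q_j)$, $\sigma_r\ge0$ and $\sum_r\sigma_r\le1$. The ordering ensures $q_j\le\min(q,1/2)$, so $y_j\le\min(y_*,1)$. Rotfel'd's inequality and (B1) now give
$$\operatorname{Tr}h(Y)\le\sum_{j<i}g(y_j)=-\sum_{j<i}\log(1-q_iq_j).$$
Therefore
$$\det\Sigma_i\ge(1+q_i)\prod_{j<i}(1-q_iq_j).\tag{B2}$$
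Multiplying over $i$ proves the first inequality.

We turn to the second inequality. If some $q_i=1$, the product equals $2>e^{R_n}$. Otherwise, with $s_r=\sum_iq_i^r$, its logarithm is
$$\sum_i\operatorname{artanh}q_i+\frac12\sum_{i,j}\log(1-q_iq_j)=\sum_{r\ge1}\Big(\frac{s_{2r-1}}{2r-1}-\frac{s_r^2}{2r}\Big)\ge\sum_{r\ge1}\frac{s_r^2}{2r(2r-1)}\ge R_n .$$
We used $s_r^2\le s_1s_{2r-1}=s_{2r-1}$ and $s_r\ge n^{1-r}$.

Finally, suppose $\det(\mathbb I+W)=e^{R_n}$. Then $s_2=1/n$, so $W_A=\mathbb I/n$, and (B2) is an equality in every orthonormal basis of $A$. For $i=1$ it reads $\det(\mathbb I+W_{11})=1+\operatorname{Tr}W_{11}$, so $W_{11}$ has rank one. Hence $X\mapsto n\operatorname{Tr}_A[W(X\otimes\mathbb I)]$ preserves pure states. The first form in Davies' theorem gives $S/n$ up to local unitaries. The other two give $W\ge0$, for which $\det(\mathbb I+W)\ge2>e^{R_n}$. ∎

**Lemma 2.** For $0<q<1$, a density matrix $\omega$, and $Y\ge0$,
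$$\frac{\det[(\mathbb I+\omega)(\mathbb I+q\omega)+(1-q)Y]}{\det[\mathbb I+\omega+Y]}\ge(1+q)e^{-\operatorname{Tr}h(Y)}.$$

*Proof.* Assume $Y>0$ by continuity. Define
$$Z=Y(\mathbb I+Y)^{-1},\qquad Z'=(1-q)Z(\mathbb I-qZ)^{-1},$$
$$N=\mathbb I-(\mathbb I+\omega)^{-1},\qquad N'=\mathbb I-(\mathbb I+\omega)^{-1}(\mathbb I+q\omega)^{-1}.$$
The left side of the lemma equals $e^{-\operatorname{Tr}g(Y)}\,\Pi$, where
$$\Pi=\det(\mathbb I+q\omega)\,\frac{\det(\mathbb I-Z'N')}{\det(\mathbb I-ZN)}.$$

Write $\zeta=\max(\|Z\|,q)=\frac{q+u}{1+qu}$ with $0\le u<1$. The contribution of the largest eigenvalue of $Y$ gives
$$\operatorname{Tr}(h-g)(Y)\ge\frac{qu}{1-u}-\log(1+qu)\ge\frac{qu^2}{1-u}.$$
It therefore suffices to prove
$$\Pi\cdot\Big(1+\frac{qu^2}{1-u}\Big)\ge1+q.\tag{B3}$$

We first reduce to scalars. We have $Z'\le\tau Z$ with $\tau=\frac{1-q}{1-q\zeta}=\frac{1+qu}{1+q}\le1$. Let
$$F=(\tau N'-N)_+=\frac{\omega\,(qu\,\mathbb I-\mu\omega)_+}{(\mathbb I+\omega)(\mathbb I+q\omega)},\qquad\mu=\frac{q^2(1-u)}{1+q}.$$
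Then $\tau N'\le N+F<\mathbb I$ and $Z^{-1}-N\ge\zeta^{-1}(\mathbb I+\omega)^{-1}$. Monotonicity of the determinant on positive matrices gives
$$\frac{\det(\mathbb I-Z'N')}{\det(\mathbb I-ZN)}\ge\frac{\det(Z^{-1}-N-F)}{\det(Z^{-1}-N)}=\det\big(\mathbb I-F^{1/2}(Z^{-1}-N)^{-1}F^{1/2}\big)\ge\det\big(\mathbb I-\zeta(\mathbb I+\omega)F\big).$$
In terms of the eigenvalues $\omega_r$ of $\omega$, we obtain $\Pi\ge\prod_r(1+x_r)$, where
$$x_r=q\omega_r-\zeta\omega_r(qu-\mu\omega_r)_+\ge\gamma\omega_r+\zeta\min(qu,\mu)\,\omega_r^2,\qquad\gamma=q-\zeta qu=\frac{q(1-u^2)}{1+qu}.$$
Keep the terms of degree at most two in the product, and use $\sum_r\omega_r^2+2\sum_{r<s}\omega_r\omega_s=1$. This gives
$$\Pi\ge1+\gamma+\delta,\qquad\delta=\min(\zeta qu,\ \zeta\mu,\ \gamma^2/2).$$

Since $(1+qu)(1+\gamma)\ge1+q$,
$$(1+qu)\Big[q-\gamma-(1+\gamma)\frac{qu^2}{1-u}\Big]\le qu\Big[q+u-\frac{(1+q)u}{1-u}\Big]\le\frac{q^2u(1-2u)}{1-u}=:\Delta .$$
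So (B3) follows from $(1+qu)\delta\ge\Delta$. This is immediate for $u\ge1/2$. For $u<1/2$, we have $\Delta\le q^2u(1-u)$, and the three terms in $\delta$ satisfy
$$(1+qu)\zeta qu\ge q^2u,\qquad(1+qu)\zeta\mu\ge q^2u(1-u),$$
$$(1+qu)\frac{\gamma^2}2\ge\frac{q^2(1-u)^2(1+u)}2\ge\frac{q^2(1-2u)}{2(1-u)}\ge\Delta.$$
The last line uses $(1-u)^3(1+u)\ge1-2u$. ∎

## Appendix C: Tail Bound for Sums of Gamma Variables

Fix $k\ge1$ and a compact interval $J\subset(-1,1]$ containing zero. For a finite nonnegative measure $\nu$ on $J$, define $X_\nu$ by $\mathbb Ee^{-tX_\nu}=e^{\Lambda(t)}$ for $0\le\operatorname{Re}t\le1$, where
$$\Lambda(t)=-kt+k\int\kappa(\lambda,t)\,d\nu(\lambda),\qquad\kappa(\lambda,t)=\frac{\lambda t-\log(1+\lambda t)}{\lambda^2}=\int_0^1\frac{rt^2\,dr}{1+r\lambda t}.$$
An atom $v\delta_\lambda$ contributes to $X_\nu-k$ an independent summand $\lambda(\Gamma_p-p)$ with $p=kv/\lambda^2$. If $\lambda=0$, it contributes a centered Gaussian of variance $kv$. General $X_\nu$ are limits in law of such finite sums, and the law of $X_\nu$ is weakly continuous in $\nu$. Put
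$$P(\nu)=\Pr[X_\nu<0],\qquad L(\nu)=e^{k/2}\,\mathbb Ee^{-X_\nu},\qquad\theta=1-1/k.$$

**Proposition 1.** If $\nu(J)\le1$ and $L(\nu)\le1$, then $P(\nu)\le L(\nu)^\theta\,\Phi(-\sqrt k)$.

*Proof.* By Lemma 3 below, we may assume $\nu=v\delta_\lambda$. The case $v=0$ is trivial, so let $0<v\le1$.

Suppose first that $\lambda\le0$. Let $I=\sup_{t\ge0}(-\log\mathbb Ee^{-tX_\nu})$, so that $I\ge k/2-\log L\ge k/2$. The gamma tail bound states that $P\le\Phi(-\sqrt{2I})$, and this is an equality for $\lambda=0$. Since $e^{x^2/2}\Phi(-x)$ is decreasing,
$$P\le L\,\Phi(-\sqrt k)\le L^\theta\Phi(-\sqrt k).$$

If $\lambda\ge v$, then $X_\nu\ge k-kv/\lambda\ge0$ and $P=0$.

For the remaining range, we show that $PL^{-\theta}$ is nonincreasing in $\lambda\in(0,v)$ at fixed $v$. This suffices, because $L(v\delta_0)=e^{-k(1-v)/2}\le1$ and the case $\lambda=0$ is settled.

In this range $p=kv/\lambda^2>1$, and
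$$P=\frac1{2\pi i}\int_{\operatorname{Re}t=1}e^{\Lambda(t)}\frac{dt}t,\qquad\partial_\lambda\kappa=-2\int_0^1\frac{r(1-r)\,t^3\,dr}{(1+\lambda t)(1+r\lambda t)}.\tag{C1}$$
The bound $|e^{\Lambda(t)}|=O(|t|^{-p})$ permits differentiation under the integral. If $H_r$ is the distribution function of $X_\nu+\lambda E+r\lambda E'$, we obtain
$$\partial_\lambda P=-2kv\int_0^1r(1-r)H_r'''(0)\,dr,\qquad\partial_\lambda\log L=-2kv\int_0^1\frac{r(1-r)\,dr}{(1+\lambda)(1+r\lambda)}.\tag{C2}$$

The density $u$ of $X_\nu+\lambda E$ is proportional to $(x+x_0)_+^pe^{-x/\lambda}$, where $x_0=p\lambda-k>0$. For $-x_0<x\le0$,
$$\frac{u'}u=\frac{k-x}{\lambda(x+x_0)}\ge1,\qquad\frac{u''}u=\frac{(k-x)^2-kv}{\lambda^2(x+x_0)^2}\ge\theta\Big(\frac{u'}u\Big)^2.$$
Since $H_r'(x)=\mathbb Eu(x-r\lambda E')$, it follows that $H_r'\le H_r''$ and $\theta H_r''\le H_r'''$ on $(-\infty,0]$. Integrating the first inequality gives $H_r\le H_r'$ there. Removing the two exponential summands yields
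$$P=H_r(0)+(1+r)\lambda H_r'(0)+r\lambda^2H_r''(0)\le(1+\lambda)(1+r\lambda)H_r''(0).$$
Thus $H_r'''(0)\ge\theta P/[(1+\lambda)(1+r\lambda)]$. By (C2), $\partial_\lambda P\le\theta P\,\partial_\lambda\log L$, as required. ∎

**Lemma 3.** If $\nu(J)\le1$, there are $v\in[0,1]$ and $\lambda\in J$ with $L(v\delta_\lambda)\le L(\nu)$ and $P(v\delta_\lambda)\ge P(\nu)$.

*Proof.* Assume $\nu\ne0$. The measures $\eta\ge0$ with $\eta(J)\le1$ and $\log L(\eta)\le\log L(\nu)$ form a weakly compact convex set. Both constraints are affine, and $\eta=0$ satisfies them strictly. For $\epsilon>0$, let $\eta_\epsilon$ maximize
$$P(\eta+\epsilon\delta_0)-\epsilon\,\eta(J)$$
on this set. Let $f$ be the density of $X_{\eta_\epsilon+\epsilon\delta_0}$. Because of the Gaussian summand, $f$ is smooth and its derivatives vanish at $\pm\infty$.

The inversion formula in (C1) applies here as well. It shows that the derivative of $P$ in the direction $\delta_\lambda$ is $k\int_0^1r\,\mathbb Ef'(-r\lambda E)\,dr$. Also, $\kappa(\lambda,1)=\int_0^1r\,\mathbb Ee^{-r\lambda E}dr$. The measure $\eta_\epsilon$ maximizes the linearized objective, so Lagrange duality provides $\alpha\ge2\epsilon/k$ and $\beta\ge0$ with the following property. If
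$$w(x)=f'(x)-\alpha-\beta e^x,\qquad\hat w(s)=\mathbb Ew(-sE),\qquad\psi(\lambda)=\int_0^1r\,\hat w(r\lambda)\,dr,$$
then $\psi\le0$ on $J$, with equality on the support of $\eta_\epsilon$.

We claim that, for any $\alpha>0$ and $\beta\ge0$, none of $w,\hat w,\psi$ has the pattern $(+,-,+)$.

Suppose $w$ has it at $x_1<x_2<x_3$. The function $\alpha+\beta e^x$ is log-convex, so it lies above some $ae^{cx}$ with $a>0$, $0\le c\le1$, and equality at $x_2$. Then $e^{-cx}f'(x)$ exceeds $a$ at $x_1$ and $x_3$, is below $a$ at $x_2$, and tends to zero at $+\infty$. Its derivative therefore has the pattern $(-,+,-)$, contradicting Lemma 4 below.

For $\hat w$ and $\psi$, continuity lets us take the three points to be nonzero. Descartes' rule, applied on each half-line, transfers the pattern from $\hat w$ to $x\mapsto w(-x)$. The identity $\lambda^2\psi(\lambda)=\int_0^\lambda s\,\hat w(s)\,ds$ transfers it from $\psi$ to $\hat w$ in the same way. This proves the claim.

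Now suppose $\psi$ has two zeros in $J$. If it were negative somewhere between them, slightly lowering $\alpha$ would create the forbidden pattern. So $\psi$, and hence $\hat w$, vanishes on an interval. Uniqueness of Laplace transforms forces $w=0$ on a half-line. This is impossible because $f'\to0$ at $\pm\infty$ and $\alpha>0$.

Thus $\eta_\epsilon=v_\epsilon\delta_{\lambda_\epsilon}$, and $P(\eta_\epsilon+\epsilon\delta_0)\ge P(\nu+\epsilon\delta_0)-\epsilon$. Let $\epsilon\to0$ along a sequence with $(v_\epsilon,\lambda_\epsilon)\to(v,\lambda)$. The left side tends to $P(v\delta_\lambda)$, since the limit law has no atom at zero. The lower limit of the right side is at least $P(\nu)$. ∎

**Lemma 4.** Suppose $\nu(\{0\})>0$, and let $f$ be the density of $X_\nu$. For $0\le c\le1$, the function $f''-cf'$ does not have the pattern $(-,+,-)$.

The case $c=0$ follows from [11], whose method we adapt.

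*Proof.* Keep the Gaussian summand $G$, with centered density $\varphi$, and approximate the rest of $\nu$ weakly by finitely supported measures on $J\setminus\{0\}$. The derivatives of the density converge pointwise. We may therefore assume $X_\nu=\text{const}+G+\sum_i\lambda_i\Gamma_{p_i}$.

The terms with $\lambda_i>0$ have Laplace transform
$$\exp\int_0^\infty\Big(\frac1{s+t}-\frac1s\Big)\xi(s)\,ds,\qquad\xi(s)=\sum_{0<1/\lambda_i\le s}p_i .$$
The integer part of $\xi$ contributes a finite sum of scaled exponential variables. By Steutel's theorem, the fractional part contributes a variable $M_+E$. The terms with $\lambda_i<0$ decompose likewise.

For constants $a,b\ge0$, the law of $aE-bE'$ is a mixture of the laws of $aE$ and $-bE$. Hence, in distribution,
$$X_\nu=\text{const}+G+ME+\sum_j\mu_jE_j,$$
with a real random variable $M$, finitely many constants $\mu_j$, and standard exponentials $E_j$. Since $\mathbb Ee^{-X_\nu}<\infty$, we have $M>-1$ almost surely.

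Let $f_0$ be the density of $G+ME$. We show that $(f_0''-cf_0')/\varphi$ is convex. By averaging, it suffices to treat constant $M$. For $M=0$ it is a convex quadratic. For $M\ne0$, the density $u$ of $ME$ satisfies, as a distribution,
$$u''-cu'=\frac{1+cM}{M^2}\,u+c_1\delta_0+c_2\delta_0'$$
for some constants $c_1,c_2$. The coefficient of $u$ is positive. After convolving with $\varphi$ and dividing by $\varphi$, the first term is a positive mixture of the convex functions $x\mapsto\varphi(x-y)/\varphi(x)$. The other two terms are affine. This proves convexity, which excludes the pattern $(-,+,-)$.

Finally, adding $\mu E$ with $\mu>0$ replaces a bounded function $\chi$ by $\mu^{-1}e^{-x/\mu}\int_{-\infty}^xe^{y/\mu}\chi(y)\,dy$. If this has the pattern $(-,+,-)$, so does $\chi$. The case $\mu<0$ follows by reflection. ∎

## Appendix D: Optimal Detection Power and the SWAP Operator

*Proof of Theorem 1.* Write $\rho=UU^\dagger/\operatorname{Tr}(UU^\dagger)$, where $U$ is a $d\times k$ standard complex Gaussian matrix [8]. If $\lambda_i$ are the eigenvalues of $W$, then $\operatorname{Tr}(WUU^\dagger)$ has the law of $\sum_i\lambda_i\Gamma_k^{(i)}$. This is $X_\nu$ for $\nu=\sum_i\lambda_i^2\delta_{\lambda_i}$. By Lemma 1 and Theorem 2,
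$$\nu(J)=\operatorname{Tr}W^2\le1,\qquad L(\nu)=e^{k/2}\det(\mathbb I+W)^{-k}\le e^{-k(R_n-1/2)}<1.$$
Proposition 1 gives the first inequality.

For the second, put $a=kn(n+1)/2$ and $b=kn(n-1)/2$. Integrating the density of $\log(\Gamma_b/\Gamma_a)$ gives
$$p_k(S)=\frac{2^{-(a+b)}}{\mathrm B(a,b)}\int_0^\infty e^{-kny/2}\cosh(y/2)^{-kn^2}dy.$$
Stirling's formula, whose logarithmic error at $x$ lies in $(0,1/(12x))$, bounds the prefactor below by
$$\sqrt{\frac{k(n^2-1)}{8\pi}}\;\exp\Big(-kR_n-\frac1{3k(n^2-1)}\Big).$$
Since $\cosh z\le e^{z^2/2}$, the integral is at least $\frac2n\sqrt{2\pi/k}\,e^{k/2}\Phi(-\sqrt k)$. With $x=n^{-2}\le1/4$, we get
$$p_k(S)\ge\sqrt{1-x}\;e^{-x/(3(1-x))}\,e^{-k(R_n-1/2)}\,\Phi(-\sqrt k).$$
The second inequality now follows from
$$-\tfrac12\log(1-x)-\frac x{3(1-x)}-\Big(R_n-\frac12\Big)=\sum_{j\ge1}\Big(\frac1{2j}-\frac13-\frac1{(2j+1)(2j+2)}\Big)x^j\ge\frac x{12}-\frac{7x^2}{60}-\frac{x^3}{3(1-x)}>0 .$$
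Letting $n\to\infty$ at fixed $k$ identifies the supremum. ∎

## Appendix E: Consequences and Generalization

### 1. Proof of Corollary 1

For any witness $W$, the arithmetic–geometric mean inequality and Theorem 2 give
$$1+\operatorname{Tr}(W\rho)=\operatorname{Tr}[(\mathbb I+W)\rho]\ge\big[\det(\mathbb I+W)\det(d\rho)\big]^{1/d}\ge\big[e^{R_n}\det(d\rho)\big]^{1/d}.\tag{E1}$$
If $\det(d\rho)\ge e^{-R_n}$, no witness detects $\rho$, so $\rho$ is separable.

The eigenvalues of $S$ give $\operatorname{Tr}\rho_*=1$, $\operatorname{Tr}(S\rho_*)=0$ and $\det(d\rho_*)=e^{-R_n}$. Mixing $\rho_*$ with any positive amount of an antisymmetric state makes it entangled. ∎

### 2. Proof of Theorem 3

For $k\ge d$, the Lebesgue density of $\pi_{d,k}$ is proportional to $\det(d\rho)^{k-d}$ [8]. The continuous function $\det(d\rho)$ has maximum $1$, so the normalizing integral is $e^{o(k)}$. Hence every nonempty closed set $\mathcal F$ of states satisfies
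$$\limsup_{k\to\infty}\frac1k\log\Pr[\rho\in\mathcal F]\le\max_{\rho\in\mathcal F}\log\det(d\rho).\tag{E2}$$

Take $\mathcal F$ to be the set of states with $\operatorname{Tr}(W\rho)\le0$ for some witness. It contains all entangled states, and it is closed because normalized witnesses form a compact set. By (E1), the maximum in (E2) is $-R_n$. Theorem 1 gives $\frac1k\log p_k(S)\to-R_n$, which supplies the matching lower bound.

A maximizer in $\mathcal F$ makes both inequalities in (E1) tight. This requires $W$ to be locally equivalent to $S/n$ and $\rho\propto(\mathbb I+W)^{-1}$. Removing an open neighborhood of the orbit of $\rho_*$ therefore strictly lowers the maximum in (E2), which proves the conditional convergence.

Finally, Markov's inequality gives $p_k(W)\le\det(\mathbb I+W)^{-k}$. The last assertion follows from the equality case of Theorem 2. ∎

### 3. General criteria with one observable

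**Proposition 2.** Any entanglement criterion that depends only on one expectation value $\operatorname{Tr}(O\rho)$ has detection power at most $\Phi(-\sqrt k)+e^{-k(\sqrt{m/20}-1/4)}$ on $\pi_{d,k}$.

*Proof.* We may assume that $O$ is traceless and nonzero, and that its range on separable states is $[-a,b]$ with $a\le b$. A valid criterion detects only states outside this range, that is, states detected by $O+a\mathbb I$ or by $W=(b\mathbb I-O)/(bd)$. Theorem 1 bounds the first contribution by $\Phi(-\sqrt k)$.

For unit vectors $x$ of $A$, the operator $\langle x|O|x\rangle$ on $B$ has norm at most $b$. Polarization gives $\|O_{ij}\|\le2b$. Thus $\operatorname{Tr}O^2\le4b^2nd$ and $\operatorname{Tr}W^2\le(1+4n)/d\le5/m$.

For $t=\sqrt{m/20}$ we have $\|tW\|\le1/2$, so
$$\log\det(\mathbb I+tW)\ge t-t^2\operatorname{Tr}W^2\ge t-\tfrac14.$$
Markov's inequality gives $p_k(W)\le\det(\mathbb I+tW)^{-k}\le e^{-k(t-1/4)}$. ∎

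## References

[1] Z. Liu and F. Wei, *Separation between entanglement criteria and entanglement detection protocols*, arXiv:2403.01664.

[2] M. Žnidarič, T. Prosen, G. Benenti and G. Casati, *Detecting entanglement of random states with an entanglement witness*, J. Phys. A **40**, 13787 (2007).

[3] H. Zhu, Y. S. Teo and B.-G. Englert, *Minimal tomography with entanglement witnesses*, arXiv:0906.3985.

[4] P. Liu, Z. Liu, S. Chen and X. Ma, *Fundamental limitation on the detectability of entanglement*, Phys. Rev. Lett. **129**, 230503 (2022).

[5] N. Johnston and E. Patterson, *The inverse eigenvalue problem for entanglement witnesses*, Linear Algebra Appl. **550**, 1 (2018).

[6] N. Johnston, *Separability from spectrum for qubit–qudit states*, Phys. Rev. A **88**, 062330 (2013).

[7] *Absolutely PPT states have Schmidt number at most two*, arXiv:2612.42279.

[8] K. Życzkowski and H.-J. Sommers, *Induced measures in the space of mixed quantum states*, J. Phys. A **34**, 7111 (2001).

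[9] L. Gurvits and H. Barnum, *Largest separable balls around the maximally mixed bipartite quantum state*, Phys. Rev. A **66**, 062311 (2002).

[10] G. J. Székely and N. K. Bakirov, *Extremal probabilities for Gaussian quadratic forms*, Probab. Theory Relat. Fields **126**, 184 (2003).

[11] M. Kwaśnicki, *A new class of bell-shaped functions*, arXiv:1710.11023.

[12] T. V. Kondra, P. Barrios Hita, J. Neumann, H. Kampermann and D. Bruß, arXiv:2605.29197; A. T. Tran, arXiv:2611.01492.

[13] P. B. Slater and C. F. Dunkl, *Formulas for rational-valued separability probabilities of random induced generalized two-qubit states*, Adv. Math. Phys. **2015**, 621353 (2015).

[14] G. Aubrun, S. J. Szarek and D. Ye, *Entanglement thresholds for random induced states*, arXiv:1106.2264.

[15] R. Bhatia, *Positive Definite Matrices* (Princeton, 2007), Chapter 2; *Matrix Analysis* (Springer, 1997), Section IV.2.

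[16] E. B. Davies, *Quantum Theory of Open Systems* (Academic Press, 1976), Section 2.3.

[17] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions* (De Gruyter, 2012), Chapter 9.

[18] S. Karlin, *Total Positivity* (Stanford, 1968), Chapter 5.

[19] P. Harremoës, *Bounds on tail probabilities in exponential families*, arXiv:1601.05179.
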